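# Gap Theorems for Pattern Planning in Resource Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how many steps the pattern and rolled-up encodings need in order to solve numeric planning problems. We consider *resource domains*, in which numeric variables are natural numbers, numeric preconditions are lower bounds, and numeric effects add constants. They include all Petri nets. Fix such a domain and a pattern containing every action. We prove that the worst-case bound needed for the problems having a plan of length at most $L$ is (i) constant, (ii) at least logarithmic and at most polylogarithmic, (iii) between $\Omega(\sqrt L)$ and $O(L^{1-\varepsilon})$ for some $\varepsilon>0$, or (iv) linear. The class does not depend on the pattern and can be computed from the domain. The thresholds $\log L$ and $\sqrt L$ are attained, and no single $\varepsilon$ serves all domains. If preconditions may test for zero, both the classification and its decidability fail.

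## Introduction

In planning as satisfiability (Kautz and Selman 1992), a problem is translated into a formula describing $n$ steps, and the bound $n$ is raised until a plan appears. An encoding is therefore judged largely by the bound it needs. For numeric problems, the rolled-up encoding (Scala et al. 2016) lets an action be repeated any number of times within a step. The pattern encoding of Cardellini, Giunchiglia, and Maratea (2024) does this along an arbitrary sequence of actions, and its authors prove that, with a pattern containing every action, it never needs a larger bound than the rolled-up or the standard encoding. Later work builds patterns by search (Cardellini and Giunchiglia 2025).

Dominance does not say how much is gained. In the experiments of Cardellini, Giunchiglia, and Maratea, some domains are solved in one step, while others need bounds beyond the reach of the planner. One would like to know which speed-ups are possible, whether a better pattern can change them, and whether they can be predicted from the domain.

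We address these questions for resource domains: Boolean variables are unrestricted, and numeric variables are natural numbers that are changed by constants and tested only against lower bounds. For a fixed domain, let $\beta(L)$ be the worst-case number of blocks of repeated actions needed to replace a plan of length at most $L$. Up to a constant factor, this is the bound needed by any fixed pattern containing all the actions. We prove that $\beta$ avoids three whole ranges:

- if $\beta(L)$ is not $\Omega(L)$, then it is $O(L^{1-\varepsilon})$ for some $\varepsilon>0$;
- if $\beta(L)$ is not $\Omega(\sqrt L)$, then it is at most polylogarithmic;
- if $\beta(L)$ is not $\Omega(\log L)$, then it is bounded.

All three alternatives are decidable. In particular, one can decide whether a single bound suffices for all the problems of a resource domain, and compute such a bound when it exists. For reversible resource domains and for vector addition systems without states, only the rates $1$, $\log L$ and $L$ are possible.

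After the preliminaries, we relate bounds to blocks, recall what is known, and prove the classification. We then analyse specific domains, which show that the thresholds are sharp and that zero tests must be excluded. A small irrigation domain, whose rate is $\sqrt L$, accompanies the definitions.

## Preliminaries

A *resource domain* is a triple $\langle V_B,V_N,A\rangle$. Here $V_B$ is a finite set of Boolean variables, $V_N$ is a set of $d$ *counters* ranging over $\mathbb N$, and $A$ is a finite set of actions. An action has

1. preconditions of the form $p=\top$, $p=\bot$ or $x\ge k$, and
2. effects of the form $p:=\top$, $p:=\bot$, $x\mathrel{+}=k$ or $x\mathrel{-}=k$, at most one per variable,

where $p\in V_B$, $x\in V_N$ and $k\in\mathbb N$. An action with the effect $x\mathrel{-}=k$ must require $x\ge k'$ for some $k'\ge k$. A *problem* $\Pi$ adds an initial state and a goal, which is a propositional combination of Boolean and linear conditions.

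Petri nets and vector addition systems with states are resource domains. Finite-range variables, such as a location, can be encoded by Boolean valuations, with no action executable in the unused ones. A capacity respected by all the actions can be modelled by a counter for the free space. We write $x\mapsto y+z$ for an action that takes one unit from $x$ and adds one to each of $y$ and $z$, and similarly with coefficients.

**Example.** A truck moves between a field and a well. Its cans hold fuel, are empty, or are full of water, and a fourth counter records the water delivered. The actions are:

- $\mathtt{go}$, from the field to the well, with $\mathit{fuel}\mapsto\mathit{empty}$, and $\mathtt{back}$, which is free;
- at the well, $\mathtt{fill}:\mathit{empty}\mapsto\mathit{full}$;
- at the field, $\mathtt{pour}:\mathit{full}\mapsto\mathit{empty}+\mathit{water}$, $\mathtt{spill}:\mathit{full}\mapsto\mathit{empty}$ and $\mathtt{dump}:\mathit{fuel}\mapsto\mathit{empty}$.

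For $v\in\mathbb Z^d$, we write $v=v^+-v^-$ for the decomposition into positive and negative parts, $|v|$ for the $\ell_1$-norm, and $\operatorname{supp}v$ for the support. The maps $v^+$, $v^-$ and $|v|$ are additive on each closed orthant. The numeric effect of action $a$ is $\Delta(a)\in\mathbb Z^d$. For $R\subseteq A$, $\operatorname{cone}(R)$ is the closed cone of nonnegative real combinations of the $\Delta(a)$ with $a\in R$. Every integer vector in it has a positive multiple that is a combination with coefficients in $\mathbb N$.

A *run* is a state together with a sequence of actions executable in it. We write $s\to^*s'$ if some run leads from $s$ to $s'$, and $s+v$ for the state obtained by adding $v$ to the counters of $s$. We use *monotonicity* throughout: a sequence leading from $s$ to $s'$ also leads from $s+x$ to $s'+x$ for every $x\in\mathbb N^d$.

The domain is fixed, and constants in asymptotic notation may depend on it and on the other objects fixed in an argument. Logarithms are in base 2.

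## The Bound of Pattern Encodings

### Patterns, Blocks and Known Bounds

A *block* of a run is a maximal sequence $a^k$ of consecutive executions of one action. Let $\operatorname{dist}(s,s')$ be the least number of blocks in a run from $s$ to $s'$, or $\infty$ if there is no such run. Define

$$\beta(L)=\max\{\operatorname{dist}(s,s') : \text{a run of length at most } L \text{ leads from } s \text{ to } s'\}.$$

The function $\beta$ is nondecreasing, and $\beta(L)\le L$.

A *pattern* $\prec$ is a finite sequence of actions, called *complete* if it contains them all. The encoding $\Pi^\prec_n$ of Cardellini, Giunchiglia, and Maratea (2024) is satisfiable exactly when some plan is obtained from $n$ copies of $\prec$ by replacing each occurrence of an action $a$ with a power $a^k$, $k\ge0$. For actions not eligible for rolling, $k\le 1$ is required. This loses nothing in a resource domain, where such an action either falsifies its own precondition or has no numeric effect. Hence:

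1. if $\Pi^\prec_n$ is satisfiable, then $\Pi$ has a plan with at most $n\,|{\prec}|$ blocks;
2. if $\Pi$ has a plan with at most $n$ blocks and $\prec$ is complete, then $\Pi^\prec_n$ is satisfiable.

A goal can describe a single state. So, for a complete pattern, the least bound sufficient for all problems with a plan of length at most $L$ lies between $\beta(L)/|{\prec}|$ and $\beta(L)$. The same holds for the rolled-up encoding, with $|A|$ in place of $|{\prec}|$. Even if a different pattern is chosen for each problem and each step, $\beta(L)$ action variables are needed in the worst case.

**Example (cont'd).** Starting with $2n$ cans of fuel, the truck can dump $n$ of them and deliver $n^2$ units of water in $n$ trips. A block delivers at most $2n$ units, so $\beta(L)=\Omega(\sqrt L)$. Theorem 3 will show that this is exact. Without $\mathtt{dump}$, emptying $n$ cans of fuel takes $n$ trips, and $\beta(L)=\Theta(L)$.

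The closest earlier results bound the number of blocks in particular classes of systems. Raskin, Weil-Kennedy, and Esparza (2020) call it the accelerated length. They bound it by a constant for immediate observation Petri nets, and by a function of the target for their branching extension. Constant bounds are also known for threshold automata (Konnov, Veith, and Widder 2017) and for Markov bases (Stanley and Windisch 2018). Helal and Lakemeyer (2024) relate action repetitions to the decidability of numeric planning. Growth rates have also been classified for a different quantity, the length of the longest runs of a vector addition system with states (Zuleger 2020).

Our proof uses several known techniques. Lemma 1 adapts Leroux's (2011) argument for production relations. Lemma 7 is a standard variant of Rackoff's (1978) argument. The splitting of runs in Lemma 8 is modelled on the decomposition of Mayr (1984) and Kosaraju (1982), see also Leroux and Schmitz (2015). Decomposition within an orthant is also used by Stanley and Windisch. The main new ingredient is a set of three conditions: each yields runs with few blocks (Lemma 3), and each is forced by a much weaker assumption on $\beta$ (Lemma 5).

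### Rolling on Borrowed Resources

A *context* is a pair $(c,M)$, where $c$ is a state and $M\subseteq\mathbb Z^d$ is a finitely generated additive monoid contained in a closed orthant. Put $\delta(v)=\operatorname{dist}(c+v^-,c+v^+)$. By monotonicity,

$$\delta(v+v')\le\delta(v)+\delta(v')\quad\text{if } v,v' \text{ lie in a common orthant.}\tag{1}$$

A *transit* for $v\in M$ is any run from $c+v^-$ to $c+v^+$. Considering the transits for all $v\in M$, we define

1. $U$, the set of counters that take arbitrarily large values on transits, and
2. $R$, the set of actions $a$ such that $\operatorname{supp}\Delta(a)\subseteq U$ and $a;a$ occurs in some transit.

An action outside $R$ either is never repeated consecutively in a transit or changes a counter that is bounded on transits. Therefore

$$\text{in transits, blocks of actions outside } R \text{ have length } O(1).\tag{2}$$

A *loan* is a pair $(u,e)\in M\times\mathbb N^d$ such that $c+u^-\to^*c+e\to^*c+u^+$. Intuitively, the resources $e$ can be obtained and later given back, with net effect $u$.

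**Lemma 1.** *Loans are closed under addition. A counter $i$ is in $U$ if and only if $e(i)>0$ for some loan $(u,e)$. Hence some loan has $\operatorname{supp}e=U$.*

*Proof.* To add two loans, execute both first halves and then both second halves. If $e(i)>0$, the multiples of $(u,e)$ show that $i\in U$.

Conversely, let $i\in U$. By Dickson's lemma there are states $s$ and $s+x$, with $x\in\mathbb N^d$ and $x(i)>0$, lying on transits for some $v$ and $v'$ respectively. Then

$$c+v'^-+v^-\to^*s+x+v^-\to^*c+v^++x+v^-\to^*s+x+v^+\to^*c+v'^++v^+.$$

So $(v+v',\,x+v^++v^-)$ is a loan. ∎

For $x,y\in\mathbb N^d$, write $x\leadsto_n y$ if there is $r\in M$ with $|r|\le n$ and

$$\operatorname{dist}(c+x+r^-,\;c+y+r^+)\le n.$$

This relation is preserved when a vector of $\mathbb N^d$ is added to both sides. Moreover, $x\leadsto_n y\leadsto_{n'}z$ implies $x\leadsto_{n+n'}z$, by concatenating the two action sequences.

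**Lemma 2.** *Fix $x,y\in\mathbb N^d$ with $y-x=\sum_{a\in R}k_a\Delta(a)$, where $k_a\in\mathbb N$, and put $b=\sum_{a\in R}k_a\Delta(a)^-$. For $m\ge1$:*

1. *$m(x+b)\leadsto_{O(1)}m(y+b)$, by a run of length $O(m)$.*
2. *$m^2x\leadsto_{O(m)}m^2y$, by a run of length $O(m^2)$.*

*Furthermore, for any fixed $b'\in\mathbb N^d$ supported in $U$ and all $z,z'\in\mathbb N^d$:*

3. *$z+mb'\leadsto_n z'+mb'$ implies $z\leadsto_{n+O(m)}z'$, by a run with $O(m)$ additional actions.*

*Proof.* We first show that $z\leadsto_{O(1)}z+k\Delta(a)$ whenever $a\in R$, $k\in\mathbb N$ and both sides are nonnegative. Fix a transit $\sigma;a;a;\sigma'$ for some $r\in M$, and let $s$ be its state after $\sigma;a$. The action $a$ is executable in $s$ and leaves its Boolean part unchanged. From $c+z+r^-$, the prefix $\sigma;a$ leads to $s+z$. Since $z+h\Delta(a)\ge0$ for $0\le h\le k$, the sequence $a^k$ then leads to $s+z+k\Delta(a)$. Finally, $a;\sigma'$ leads to $c+z+k\Delta(a)+r^+$.

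For item 1, apply this once for each $a\in R$, with $k=mk_a$. The term $mb$ keeps all the intermediate vectors nonnegative.

For item 3, Lemma 1 gives a loan $(u,e)$ with $e\ge b'$. Execute its first half $m$ times, then the given sequence, and then its second half $m$ times. This adds $mu$ to $r$.

For item 2, apply item 1 $m$ times to get $m^2x+mb\leadsto_{O(m)}m^2y+mb$, and then apply item 3. ∎

For $x\in\mathbb N^d$, let $R_x=\{a\in R:\operatorname{supp}\Delta(a)\subseteq\operatorname{supp}x\}$. We consider three conditions on a vector $g\in M$.

- **(C1)** $g\in\operatorname{cone}(R)$.
- **(C2)** For some integer $t\ge1$ and some $x\in\mathbb N^d$, both $x-tg^-$ and $tg^+-x$ are in $\operatorname{cone}(R_x)$.
- **(C3)** For some integer $t\ge1$, there is a sequence of vectors of $\mathbb N^d$ from $tg^-$ to $tg^+$ in which each step adds $\Delta(a)$ for some $a\in R$.

Under (C1), rolled actions produce the effect $g$ once enough resources have been borrowed. Under (C2), the resources needed can be used to multiply themselves. Under (C3), they need not be borrowed at all. The corresponding costs are

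$$\varphi_1(m)=\sqrt{m+1},\qquad\varphi_2(m)=\log(m+2),\qquad\varphi_3(m)=1.$$

**Example (cont'd).** Let $c$ have the truck at the field with one empty can. Let $M$ be generated by $\Delta(\mathtt{go})$ and by the vector $g$ that adds one unit of water. Then $R=\{\mathtt{fill},\mathtt{pour},\mathtt{spill},\mathtt{dump}\}$, and $g=\Delta(\mathtt{fill})+\Delta(\mathtt{pour})$ satisfies (C1). It does not satisfy (C2). Indeed, cans are conserved, so a nonnegative $x\in\operatorname{cone}(R)$ consists only of water, and then $R_x$ is empty.

**Lemma 3.** *If $g$ satisfies (C$j$), then for every $m\in\mathbb N$ there is $r\in M$ such that both $|r|$ and $\delta(mg+r)$ are $O(\varphi_j(m))$.*

*Proof.* The claim is $mg^-\leadsto_{O(\varphi_j(m))}mg^+$, which is trivial for $m=0$. We may increase $m$ by $O(\varphi_j(m))$, because the additional copies of $g$ can be included in $r$.

For $j=1$, choose $t\ge 1$ such that $tg$ is a combination of effects of $R$ with coefficients in $\mathbb N$. Round $m$ up to the form $tn^2$ and apply Lemma 2(2) with $x=tg^-$ and $y=tg^+$.

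For $j=3$, round $m$ up to a multiple $tn$ and multiply the sequence in (C3) by $n$. Apply the first paragraph of the proof of Lemma 2 to each of its steps.

For $j=2$, scale $(t,x)$ so that both differences are combinations of effects of $R_x$ with coefficients in $\mathbb N$. The two corresponding vectors $b$ of Lemma 2 are supported in $\operatorname{supp}x$, so they are at most $\lambda x$ for some integer $\lambda\ge1$. Whenever $\lambda k\le n$, Lemma 2(1) gives

$$nx+ktg^-\leadsto_{O(1)}(n+k)x\qquad\text{and}\qquad(n+k)x\leadsto_{O(1)}nx+ktg^+.$$

Round $m$ up to $tm'$. Start with $n=\lambda$ and repeatedly use the first relation with $k=\lfloor n/\lambda\rfloor\ge n/(2\lambda)$, shortening the last step so as to stop at $n=\lambda+m'$. This takes $O(\varphi_2(m))$ steps. Then go back through the same values of $n$ using the second relation. We obtain

$$\lambda x+m'tg^-\leadsto_{O(\varphi_2(m))}\lambda x+m'tg^+.$$

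Both differences in (C2) are supported in $U$. So is their sum $tg$, and hence so is $x$. Lemma 2(3) therefore removes $\lambda x$. ∎

### Charts and Modes

We now identify the contexts that matter. For $I\subseteq V_N$, the *$I$-view* of a state is obtained by forgetting the counters in $I$. An *$I$-edge* is a triple $(\nu,a,\nu')$ such that $a$ leads from view $\nu$ to view $\nu'$ when its preconditions and effects on $I$ are ignored. A *chart* $G$ consists of a set $I$ and a finite set of $I$-edges, whose endpoints are its nodes. A run *follows* $G$ if each of its steps projects to an edge of $G$.

Let $\mu\ge1$ be an integer bounding, for every action and counter, the lower bound required plus the absolute value of the effect. A walk of length $\ell$ in $G$ is executable from any state that has the right view and in which the counters of $I$ are at least $\mu\ell$.

Let $G$ be nonempty and strongly connected. Choose a node as its *root*, and let $c_K$ be the state with that view in which all counters of $I$ equal $K$. A *circulation* $f$ assigns natural numbers to the edges so that inflow equals outflow at each node. Its size $|f|$ is the sum of these numbers, and its effect $\Delta(f)$ is the corresponding sum of action effects, which vanishes outside $I$. It is *positive* if it is at least 1 on every edge. By Euler's theorem, a positive circulation counts the edges of a closed walk from the root. Thus

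$$f \text{ positive and } K\ge\mu|f|\ \Longrightarrow\ c_K+\Delta(f)^-\to^*c_K+\Delta(f)^+\text{ in } |f| \text{ steps.}\tag{3}$$

For each closed orthant $O$, the circulations with $\Delta(f)\in O$ are the integer points of a pointed rational cone. By Gordan's lemma they have a finite, computable set $H_O$ of nonzero generators. A *mode* of $G$ is a subset $F$ of some $H_O$ whose sum is positive. Let $M_F$ be the monoid generated by $\Delta(F)$.

The sets $U$ and $R$ of the context $(c_K,M_F)$ can only grow with $K$, by monotonicity. For each $G$ we fix $K$ so large that

1. $U$ and $R$ have reached their final values for every mode of $G$, and
2. $K\ge2\mu\sum_{h\in H_O}|h|$ for every orthant $O$.

We write $c=c_K$. A mode $F$ *satisfies (C$j$)* if every $g\in\Delta(F)$ does so in the context $(c,M_F)$. Charts that are empty or not strongly connected have no modes.

**Lemma 4.** *Suppose $\liminf\beta(L)/L=0$. In every context, each loan $(u,e)$ satisfies $e-u^-\in\operatorname{cone}(R)$ and $u^+-e\in\operatorname{cone}(R)$.*

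*Proof.* For some constant $C$, runs of length at most $Cm$ lead from $c+mu^-$ to $c+me$, and from there to $c+mu^+$. Replace each by a run with at most $\beta(Cm)$ blocks. Together they form a transit. By (2), the vectors $m(e-u^-)$ and $m(u^+-e)$ are within $O(\beta(Cm))$ of $\operatorname{cone}(R)$. Since $\beta$ is nondecreasing, $\liminf\beta(Cm)/m=0$. The claim follows because the cone is closed. ∎

Put $\theta_1(L)=L$, $\theta_2(L)=\sqrt L$ and $\theta_3(L)=\log L$.

**Lemma 5.** *If $\liminf\beta(L)/\theta_j(L)=0$, then every mode of every chart satisfies (C$j$).*

*Proof.* Let $F$ be a mode with sum $\tau$, let $f\in F$, and put $g=\Delta(f)$.

*Case $j=1$.* For $n\in\mathbb N$, let $v=ng+\Delta(\tau)$. The circulation $nf+\tau$ is positive, so by (3) the pair $(v,v^+)$ is a loan in $(c_{K'},M_F)$ for some $K'\ge K$. This context has the same set $R$ as $(c,M_F)$. Lemma 4 gives $v\in\operatorname{cone}(R)$. Dividing by $n$ and letting $n$ grow, we get $g\in\operatorname{cone}(R)$.

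In the other two cases the hypothesis is stronger, so (C1) is available.

*Case $j=2$.* Consider the rational polyhedral cone

$$P=\{(t,x)\in\mathbb R_{\ge0}\times\mathbb R_{\ge0}^d:\ x-tg^-\in\operatorname{cone}(R),\ \ tg^+-x\in\operatorname{cone}(R)\}.$$

It contains $(1,g^-)$ by (C1). Take an integer point $(t,x)\in P$ whose support contains the support of every point of $P$. In particular, $t\ge1$. Scale it so that both differences have coefficients in $\mathbb N$.

Two applications of Lemma 2(2) give a transit for $n^2tg+r$, with $|r|=O(n)$, that passes through a state within $O(n)$ of $c+n^2x$. Its length is at most $Cn^2$ for a constant $C$. Cut it at that state and replace each half by a run with at most $\beta(Cn^2)$ blocks. By the hypothesis and the monotonicity of $\beta$, we have $\beta(Cn^2)=o(n)$ along an infinite sequence of values of $n$. We consider only these values.

Let $z$ be the counter vector of any state on the new transit. By (2), the actions outside $R$ are executed $o(n)$ times in all. Hence $z-n^2tg^-$ and $n^2tg^+-z$ are within $O(n)$ of $\operatorname{cone}(R)$, and $(n^2t,z)$ violates the inequalities defining $P$ by $O(n)$. Hoffman's (1952) theorem says that a point violating a fixed feasible system of linear inequalities by at most $\eta$ is within $O(\eta)$ of a solution. So $(n^2t,z)$ is within $O(n)$ of $P$. By the choice of $x$, it follows that $z(i)=O(n)$ for all $i\notin\operatorname{supp}x$.

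Every action of $R\setminus R_x$ changes such a counter, so its blocks have length $O(n)$. There are $o(n)$ blocks, so the actions outside $R_x$ are executed $o(n^2)$ times. The effects of the two halves are $n^2(x-tg^-)+O(n)$ and $n^2(tg^+-x)+O(n)$. Dividing by $n^2$ and passing to the limit puts both $x-tg^-$ and $tg^+-x$ in $\operatorname{cone}(R_x)$.

*Case $j=3$.* By (C1) and Lemma 2(2), for some fixed $t\ge1$ there is a transit of length at most $Cn^2$ for $n^2tg+r$, with $|r|=O(n)$. Along an infinite sequence of values of $n$, it can be replaced by a transit with $o(\log n)$ blocks. Let $a_1,\dots,a_k$ be, in order, the actions of those blocks whose action belongs to $R$. Consider the linear program that minimises $\eta\ge0$ subject to

$$x_0=tg^-,\qquad x_h=x_{h-1}+y_h\Delta(a_h),\quad y_h\ge0,\quad x_h\ge-\eta\mathbf 1\quad(1\le h\le k),$$

$$-\eta\mathbf 1\le x_k-tg^+\le\eta\mathbf 1.$$

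Taking for $y_h$ the length of the corresponding block divided by $n^2$ gives, by (2), a solution with $\eta=O(1/n)$.

The feasible region contains no line, so the minimum is attained at a vertex. There are $O(k+1)$ variables, the right-hand sides are integers, and each row of the constraint matrix is an integer vector of bounded norm. By Cramer's rule and Hadamard's inequality, the minimum is a rational with denominator $2^{O(k+1)}=n^{o(1)}$. It is also $O(1/n)$, so it is zero for large $n$. Clearing denominators in a rational solution with $\eta=0$ gives (C3). ∎

### Classification

It remains to pass from modes to arbitrary runs. Let $1\le\varphi\le\psi$ be nondecreasing functions. A chart has *price* $(\varphi,\psi)$ if, for each mode $F$, each $g\in\Delta(F)$ and each $m\in\mathbb N$, there is $r\in M_F$ with

$$|r|=O(\varphi(m))\qquad\text{and}\qquad\delta(mg+r)=O(\psi(m)).$$

By Lemma 3, a chart whose modes all satisfy (C$j$) has price $(\varphi_j,\varphi_j)$.

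**Lemma 6.** *Let $G$ be a nonempty strongly connected chart of price $(\varphi,\psi)$. There is a constant $C$ such that $\delta(\Delta(f))=O(\psi(L))$ for every circulation $f$ with $|f|\le L$ that is at least $C\varphi(L)$ on every edge.*

*Proof.* Choose an orthant $O$ containing $\Delta(f)$, and write $f=\sum_{h\in H_O}m_hh$ with integers $0\le m_h\le L$. Let $t=\lceil C_0\varphi(L)\rceil$, where $C_0$ is specified below, and let $F=\{h:m_h\ge2t\}$. The generators outside $F$ contribute $O(t)$ to each edge. So $F$ is a mode, provided that $C$ is large compared with $C_0$.

For each $h\in F$, the price gives $r_h\in M_F$ with $|r_h|=O(\varphi(L))$ and

$$\delta\big((m_h-2t)\Delta(h)+r_h\big)=O(\psi(L)).\tag{4}$$

There are finitely many modes, and these constants do not depend on $C_0$. We can thus choose $C_0$ so that $\sum_h|r_h|\le t$. Since the norm is additive on $O$, we can write $\sum_hr_h=\sum_{h\in F}\rho_h\Delta(h)$ with integers $0\le\rho_h\le t$, taking $\rho_h=0$ when $\Delta(h)=0$.

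After subtracting the vectors in (4) from $\Delta(f)$, what remains is the effect of

$$\sum_{h\in F}(2t-\rho_h)\,h+\sum_{h\notin F}m_h\,h.$$

The coefficients lie in $[t,2t]$ on $F$ and in $[0,2t)$ elsewhere. So this is a sum of $t$ circulations, each with coefficients in $\{1,2\}$ on $F$ and in $\{0,1,2\}$ elsewhere. Each of them is positive, so its effect has $\delta=O(1)$ by (3) and the choice of $K$. All the vectors involved lie in $O$, and (1) gives $\delta(\Delta(f))=O(\psi(L)+t)=O(\psi(L))$. ∎

**Lemma 7.** *For every chart $G$ and $K'\in\mathbb N$ one can compute $B$ and $\ell$ with the following property. Suppose that a run from $s$ follows $G$, and that each counter of $I$ is at least $B$ at some point of it. Then some run from $s$ of length at most $\ell$ follows $G$ and ends with all counters of $I$ at least $K'$.*

*Proof.* For $J\subseteq I$, a *$J$-run* is a walk in $G$ along which only the counters of $J$ are tracked and have their preconditions enforced. We prove the statement for $J$-runs and the counters of $J$, by induction on $|J|$. It is trivial for $J=\emptyset$.

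Let $B'$ and $\ell'$ serve for all proper subsets of $J$, and put $B=\max(B',K'+\mu\ell')$. Consider the first state in which some $i\in J$ is at least $B$. By deleting cycles, we can reach it within $NB^{|J|}$ steps, where $N$ is the number of nodes. From that state on, each of the other counters of $J$ is at least $B$ at some point. The induction hypothesis gives a $(J\setminus\{i\})$-run from it of length at most $\ell'$. Since $i$ starts at $K'+\mu\ell'$ or more, this is also a $J$-run, and it ends with $i$ at least $K'$. ∎

The lemma also holds with time reversed, since the thresholds and effects of the reversed edges are again bounded by $\mu$. For a nonempty strongly connected chart $G$ with $N$ nodes, let $B_G$ serve in both directions for $K'=K+\mu N$. For the other charts put $B_G=0$.

A run following a nonempty chart $G$ is *rich* if it uses every edge and each counter of $I$ is at least $B_G$ at some point of it. The *children* of $G$ are

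1. the charts obtained by deleting one edge, and
2. for each $i\in I$, the chart of all $(I\setminus\{i\})$-edges that project to edges of $G$ and have counter $i$ below $B_G$ at both ends.

A run that follows $G$ and is not rich follows a child.

**Lemma 8.** *Let $G$ be a nonempty chart of price $(\varphi,\psi)$. Consider a run of length at most $L$ from $s$ to $s'$ that follows $G$. Either $\operatorname{dist}(s,s')=O(\psi(L))$, or the run has the form $\pi_0;a_1;\pi_1;\dots;a_k;\pi_k$, where $k=O(\varphi(L))$ and each $\pi_h$ follows a child of $G$.*

*Proof.* Let $\pi_0;a_1$ be the shortest rich prefix of the run, let $\pi_1;a_2$ be the shortest rich prefix of the rest, and continue until the remainder $\pi_k$ is not rich. Each $\pi_h$ follows a child. If $k\le1$ we are done. Otherwise, two consecutive parts of the run visit every node, so $G$ is strongly connected.

Apply Lemma 7 and then walk to the root. This gives a run following $G$ from $s$ to a state $s_1\in c+\mathbb N^d$. Symmetrically, there is one from a state $s_2\in c+\mathbb N^d$ to $s'$. Their total length is at most a constant $\ell_G$.

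Let $C$ be the constant of Lemma 6. We may assume $k\ge C\varphi(L)+\ell_G$, since otherwise the second alternative holds. Subtract the edge counts of the two short runs from those of the given run. The result is a circulation $f$ that is at least $C\varphi(L)$ on every edge, with $|f|\le L$ and $s_2=s_1+\Delta(f)$. As both $s_1$ and $s_2$ are at least $c$, we have $s_1\ge c+\Delta(f)^-$. By monotonicity and Lemma 6,

$$\operatorname{dist}(s,s')\le\ell_G+\delta(\Delta(f))=O(\psi(L)).\qquad∎$$

Every run follows the chart with $I=V_N$ that contains all $I$-edges. Let $\mathcal G$ consist of this chart and its descendants. Passing to a child lowers the pair $(|I|,\text{number of edges})$ lexicographically, so $\mathcal G$ is finite by König's lemma.

**Theorem 1.** *For every resource domain, exactly one of the following holds:*

1. *$\beta(L)=O(1)$;*
2. *$\beta(L)=\Omega(\log L)$, and $\beta(L)=O(\log^qL)$ for some $q$;*
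3. *$\beta(L)=\Omega(\sqrt L)$, and $\beta(L)=O(L^{1-\varepsilon})$ for some $\varepsilon>0$;*
4. *$\beta(L)=\Theta(L)$.*

*Given the domain, one can compute which case holds. In case 1 one can also compute $\max_L\beta(L)$.*

*Proof.* For each $j\in\{1,2,3\}$ we show that the following are equivalent:

- (a) $\liminf\beta(L)/\theta_j(L)=0$;
- (b) all modes of all charts in $\mathcal G$ satisfy (C$j$);
- (c) $\beta(L)$ is $O(L^{1-\varepsilon})$ for some $\varepsilon>0$ if $j=1$, is $O(\log^qL)$ for some $q$ if $j=2$, and is $O(1)$ if $j=3$.

The four cases follow, because the negation of (a) is $\beta=\Omega(\theta_j)$.

Clearly (c) implies (a), and (a) implies (b) by Lemma 5. Assume (b), so that all charts in $\mathcal G$ have price $(\varphi_j,\varphi_j)$. We prove the bound (c) for the runs following each $G\in\mathcal G$, by induction from children to parents. Only empty runs follow an empty chart. For a nonempty chart, the first alternative of Lemma 8 gives the bound directly. In the second, the distance is at most $k$ plus the sum of the distances between the ends of the $\pi_h$, where $k=O(\varphi_j(L))$.

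For $j=3$ this total is constant. For $j=2$ the exponent of the logarithm grows by at most one. For $j=1$, let $\varepsilon\in(0,1)$ serve for all the children. By concavity, the total is at most a constant times

$$k+\sum_h|\pi_h|^{1-\varepsilon}\le k+(k+1)^{\varepsilon}L^{1-\varepsilon}=O(L^{1-\varepsilon/2}).$$

We now show that (b) is decidable. Reachability in Petri nets is decidable (Mayr 1984; Kosaraju 1982). Hence one can decide whether there are states with $s_1\to^*s_1'$ and $s_2\to^*s_2'$ that satisfy a given Presburger formula. Indeed, a net can guess $s_1$ and $s_2$, keep a copy of them, run two copies of the domain, and reach zero by subtracting a vector of the semilinear set defined by the formula.

By Lemma 1, whether a counter belongs to $U$ is a question of this form. So is whether $a;a$ occurs in a transit. Both questions can be asked for a given $K$, or with $K$ existentially quantified. We can therefore compute the final values of $U$ and $R$ for each mode, and a value of $K$ at which they are reached. Lemma 7 then gives $B_G$ and the children of $G$. Thus $\mathcal G$, its modes and their sets $R$ are computable.

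Condition (C1) is a linear program. Condition (C2) is one linear program for each candidate support of $x$. Condition (C3) is a reachability question of the above form, for the vector addition system with the vectors $\Delta(a)$, $a\in R$.

Finally, the relation $\operatorname{dist}(s,s')\le n$ is Presburger-definable for each $n$. In case 1, $\max_L\beta(L)$ is the first $n$ for which the relations for $n$ and $n+1$ coincide. ∎

In case 1, with $n=\max_L\beta(L)$ and any complete pattern, the single formula $\Pi^\prec_n$ decides whether a problem $\Pi$ of the domain is solvable. In the other cases, no pattern and bound fixed in advance can do so.

The classification is simpler for two families. A resource domain is *plain* if it has no Boolean variables and an action is executable whenever it leaves all counters nonnegative. These are the vector addition systems without states. A domain is *reversible* if $s\to^*s'$ always implies $s'\to^*s$.

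**Theorem 2.** *For every plain or reversible resource domain, $\beta(L)$ is $O(1)$, $\Theta(\log L)$ or $\Theta(L)$.*

*Proof.* By Theorem 1, it suffices to show that $\liminf\beta(L)/L=0$ implies $\beta(L)=O(\log L)$. We first claim that, for every state $c'$ and vector $v$,

$$c'+v^-\to^*c'+v^+\ \Longrightarrow\ \operatorname{dist}(c'+mv^-,\,c'+mv^+)=O(\varphi_2(m)).\tag{5}$$

Assume $v\ne0$, and work in the context $(c',\mathbb Nv)$. Take a loan $(tv,e)$ with $\operatorname{supp}e=U$. By adding the loan $(v,v^+)$ we ensure $t\ge1$. Since $R_e=R$, Lemma 4 shows that $v$ satisfies (C2). By Lemma 3, for each $m'$ there is an integer $0\le\rho\le C\varphi_2(m')$ with $\delta((m'+\rho)v)=O(\varphi_2(m'))$. For large $m$, take $m'=m-\lceil C\varphi_2(m)\rceil$ and add the $O(\varphi_2(m))$ missing copies of $v$ one at a time, using (1). This proves (5).

Now let $F$ be a mode with sum $\tau$, and let $g=\Delta(f)$ with $f\in F$. We find a loan $(u,e)$ and an integer $t\ge1$ such that $c+e+tg^-\to^*c+e+tg^+$.

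- In a plain domain, Lemma 5 gives $tg=\sum_{a\in R}k_a\Delta(a)$ with $k_a\in\mathbb N$. Take a loan with $e\ge\sum_ak_a\Delta(a)^-$, and execute each $a$ exactly $k_a$ times. The counters stay nonnegative.
- In a reversible domain, take $t=1$, $u=\Delta(\tau)$ and $e=u^+$. By (3), both $u$ and $u+g$ have transits. Reversing the first and then using the second gives $c+u^++g^-\to^*c+u^-+g^-\to^*c+u^++g^+$.

Applying (5) with $c'=c+e$ and $v=tg$, between the two halves of the loan, gives $\delta(mtg+u)=O(\varphi_2(m))$. So every chart has price $(1,\varphi_2)$. In Lemma 8 we now have $k=O(1)$, and induction over $\mathcal G$ gives $\beta(L)=O(\log L)$. ∎

## Analysis of Specific Domains

Case 1 of Theorem 1 holds for any domain with one action, and case 4 holds for the example without $\mathtt{dump}$. The next theorem shows that the lower bounds in cases 2 and 3 are attained, that case 2 contains more than one rate, and that $\varepsilon$ must depend on the domain.

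**Theorem 3.** *There are resource domains with $\beta(L)=\Theta(\log L)$, with $\beta(L)=\Theta(\log^2L)$, and with $\beta(L)=\Theta(L^{k/(k+1)})$ for each integer $k\ge1$.*

*Proof.* A run of length at most $L$ remains executable if the initial counters exceeding $\mu L$ are lowered to $\mu L$. By monotonicity, we may therefore assume in upper bounds that all counters are $O(L)$.

*Rate $\log L$.* Take the plain domain with the actions

$$\mathtt{split}:2x\mapsto y,\qquad\mathtt{emit}:y\mapsto x+z,\qquad\mathtt{undo}:z\mapsto x.$$

Put $X=x+2y$ and $W=X+z$. Every action preserves $W$ and leaves $X\ge1$. Any state reaches $(x,y,z)=(W,0,0)$ in two blocks. The sequence $\mathtt{split}^h;\mathtt{emit}^h$ moves any $h\le x/2$ units from $x$ to $z$. So every state with the same $W$ and with $X\ge1$ is reached in $O(\log(W+2))$ blocks.

Conversely, a block lowers $X$ by at most half. Hence at least $\log W$ blocks separate $(W,0,0)$ from $(1,0,W-1)$, and these states are joined by a run of length $2(W-1)$.

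*Rate $\log^2L$.* Add a Boolean variable $p$, which the three actions above require to be true, and a counter of coins. Add $\mathtt{grow}:z\mapsto2x$, which requires $p=\bot$. Add also an action that switches $p$ to false and costs a coin, one that switches it to true for free, and one that only wastes a coin. A *phase* is a maximal part of a run in which $p$ is constant. Each phase can be replaced by $O(\log L)$ blocks.

Before the first $\mathtt{grow}$, switching $p$ off and on again can be replaced by wasting a coin, which leaves $O(1)$ phases. After it, we always have $W\ge2$ and $X\ge1$. From a state with $p=\top$, two phases and one coin then suffice to raise $W$ to any value up to $2W-1$. Consider the remaining run between its first and last states with $p=\top$. Its final values of $x,y,z$ can be obtained with $O(\log L)$ phases and coins. If it spends at least that many coins, we rebuild it in this way and waste the rest. Otherwise it already has $O(\log L)$ phases. So $\beta(L)=O(\log^2L)$.

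For the lower bound, start with $p=\top$, $(x,y,z)=(2,0,0)$ and $n$ coins. A run of length $O(2^n)$ reaches $W=2^n+1$. A phase with $p=\bot$ at most doubles $W-1$, and doubles it only if it starts with $X=1$ and ends with $X=W$. So every run reaching this value of $W$ has $n$ such doubling phases. Between the $h$-th and the next, $X$ falls from $2^h+1$ to 1, which takes at least $h$ blocks. The total is $\Omega(n^2)$.

*Rate $L^{k/(k+1)}$.* Extend the running example to $k$ wells and $k$ types of can. The trip from the field to well $h$ performs $\mathit{fuel}_h\mapsto\mathit{empty}_h$. Cans of all types can be filled at any well, and poured, spilled or dumped at the field. At well $h$, cans of each type $i<h$ can also be refuelled: $\mathit{empty}_i\mapsto\mathit{fuel}_i$. The running example is the case $k=1$.

At each location, no counter can be both increased and decreased. So the actions of a stay can be sorted into $O(1)$ blocks. We use the following *schedule*. Set aside $n$ empty cans of one type to carry water. Always travel to the lowest well for which there is fuel, and refuel there all cans of lower types that are not set aside.

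With $2n$ cans of fuel of each type, and $n$ cans of type 1 dumped and set aside, the schedule allows at least $n^k$ trips. The first $n^k$ trips deliver $n^{k+1}$ units in $O(n^{k+1})$ steps. A block delivers at most $2n$ units, which proves the lower bound.

For the upper bound we use induction on the highest well $h$ visited. A run visiting no well is a single stay. By the induction hypothesis, it suffices to treat the part that starts with the first trip to well $h$ and ends with the last stay there. Let $b_h$ be its number of trips to well $h$; we may assume $b_h\ge2$. For $i<h$, let $b_i$ be the total number of cans of type $i$. At most $b_i$ trips to well $i$ can be made without visiting a higher well. So the total number $r$ of trips satisfies $r\le\prod_{i\le h}(b_i+1)$.

Fix a large constant $C$. If $r\le CL^{k/(k+1)}$, sorting the stays suffices. Otherwise, $n=\lfloor\max_ib_i/4\rfloor$ is at least $L^{1/(k+1)}$. Empty all cans of types below $h$, and set aside $n$ cans of a type attaining the maximum, dumping $n$ cans of fuel if this type is $h$. Using at most $b_h-1$ units of $\mathit{fuel}_h$ in all, the schedule allows at least

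$$\frac{b_h}{4}\cdot\frac34\prod_{i<h}(b_i+1)\ \ge\ \frac r8$$

trips. At most $L$ units of water are required, so we can deliver the exact amount within $\lceil L/n\rceil\le2L^{k/(k+1)}\le r/8$ trips.

Then empty the cans of types below $h$ and spill all full cans. Dump the fuel of each type $i\ge h$ down to its target value, keeping one more unit of $\mathit{fuel}_h$. This is possible because in the original part these counters never increase, and $\mathit{fuel}_h$ falls by at least $b_h$. A last trip to well $h$, followed by filling and refuelling, reaches the target. The new run has $O(L^{k/(k+1)})$ blocks. ∎

We finally show that the restriction to lower-bound preconditions is needed.

**Theorem 4.** *If preconditions $x=0$ are also allowed, then (i) some domain has $\beta(L)=\Theta(L^{1/3})$, and (ii) no algorithm separates the domains with $\beta(L)=O(1)$ from those with $\beta(L)=\Theta(L)$.*

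*Proof.* (i) Arrange four locations in a cycle, with the respective actions $y\mapsto y'+x$, $y'\mapsto y$, $x\mapsto x'$ and $x'\mapsto x$. Moving to the next location requires the counter consumed at the current one to be zero, and the fourth move adds 1 to $y$. Exactly one action is executable in each state, and no state repeats, so the run between two states is unique. The $h$-th complete cycle takes $\Omega(h^2)$ steps, and $\Theta(h^2)$ steps if all counters start at zero. Each cycle has between 4 and 8 blocks. Hence $\beta(L)=\Theta(L^{1/3})$.

(ii) Take a two-counter machine in which every instruction changes the location, and let each instruction also increment a clock. Add a reset location that can be entered from anywhere. There the three counters can be decremented, and the initial location can be entered when they are all zero. At the halting location, allow all increments and decrements, and a jump to any location.

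If the machine halts from zero, any state reaches any other in $O(1)$ blocks: reset, run the machine, adjust the counters and jump. If it does not halt, the halting location is unreachable from the initial state. From that state the clock can then grow at every step, but by at most one per block, so $\beta(L)=\Theta(L)$. Halting of two-counter machines is undecidable (Minsky 1967). ∎

## Conclusions

For a fixed resource domain, the worst-case bound of the pattern encoding falls into one of four classes, and the class is computable. Every complete pattern achieves the rate of the domain up to a constant factor, so changing the class requires changing the actions or what can be rolled.

The results are asymptotic. The constants depend on the domain, and the decision procedure calls Petri net reachability, so we claim no practical efficiency for it. The exact rates that occur within the two intermediate classes remain open. In particular, we have not determined which exponents other than $k/(k+1)$ occur between $1/2$ and $1$.

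## References

Cardellini, M.; and Giunchiglia, E. 2025. Pushing the Envelope in Numeric Pattern Planning. In *KR*, 762–772.

Cardellini, M.; Giunchiglia, E.; and Maratea, M. 2024. Symbolic Numeric Planning with Patterns. In *AAAI*, 20070–20077.

Helal, H.; and Lakemeyer, G. 2024. An Analysis of the Decidability and Complexity of Numeric Additive Planning. In *ICAPS*, 267–275.

Hoffman, A. J. 1952. On Approximate Solutions of Systems of Linear Inequalities. *Journal of Research of the National Bureau of Standards* 49.

Kautz, H.; and Selman, B. 1992. Planning as Satisfiability. In *ECAI*.

Konnov, I.; Veith, H.; and Widder, J. 2017. On the Completeness of Bounded Model Checking for Threshold-Based Distributed Algorithms: Reachability. *Information and Computation* 252.

Kosaraju, S. R. 1982. Decidability of Reachability in Vector Addition Systems. In *STOC*.

Leroux, J. 2011. Vector Addition System Reachability Problem: A Short Self-Contained Proof. In *POPL*.

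Leroux, J.; and Schmitz, S. 2015. Demystifying Reachability in Vector Addition Systems. In *LICS*. arXiv:1503.00745.

Mayr, E. W. 1984. An Algorithm for the General Petri Net Reachability Problem. *SIAM Journal on Computing* 13.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rackoff, C. 1978. The Covering and Boundedness Problems for Vector Addition Systems. *Theoretical Computer Science* 6.

Raskin, M.; Weil-Kennedy, C.; and Esparza, J. 2020. Flatness and Complexity of Immediate Observation Petri Nets. In *CONCUR*. arXiv:2001.09966.

Scala, E.; Ramírez, M.; Haslum, P.; and Thiébaux, S. 2016. Numeric Planning with Disjunctive Global Constraints via SMT. In *ICAPS*.

Stanley, C.; and Windisch, T. 2018. Heat-Bath Random Walks with Markov Bases. *Advances in Applied Mathematics* 92. arXiv:1605.08386.

Zuleger, F. 2020. The Polynomial Complexity of Vector Addition Systems with States. In *FoSSaCS*.
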